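# Hue and Color Shifts Together Are as Hard to Certify as Pixel-Wise Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kumar, Levine, Goldstein and Feizi certify the accuracy of image classifiers under Wasserstein-bounded hue shifts, and separately under color shifts, at radii independent of the number $n$ of pixels. We determine the cost of certifying both with one smoothing distribution. We show that a sequence of these global edits, of total size $O(\epsilon)$, can apply an arbitrary $\ell_\infty$-perturbation of size $\epsilon$ to the saturations of a red object while restoring every other pixel exactly. The constant does not depend on $n$. This has three consequences. (i) Over all smoothing distributions with small per-pixel distortion $\delta$, including input-dependent ones, the best joint certificate allows an accuracy loss of $\Theta(\min\{1,\epsilon\sqrt n/\delta\})$, compared with $O(\epsilon/\delta)$ for either shift alone. (ii) On red monochrome datasets, no model of any kind with both of the original certificates is much better than chance. (iii) For hue-invariant smoothing, a polynomial loss occurs for almost every arrangement of hues.

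## 1 Introduction

Randomized smoothing gives robustness guarantees without assumptions on the underlying model. Against pixel-wise $\ell_\infty$-attacks, its certified radius shrinks with the square root of the input dimension [2, 3, 4]. Natural transformations seem to avoid this problem. They have only a few parameters, and noise can be added to the parameters instead of the pixels.

Kumar, Levine, Goldstein and Feizi [1] use this idea to certify accuracy under distribution shifts. Suppose a concave function $\psi$ bounds the total variation between the smoothing distributions of two inputs in terms of their distance. They prove that a Wasserstein shift of size $\epsilon$ then changes the accuracy of the smoothed model by at most $\psi(\epsilon)$. For hue shifts and for color shifts, they obtain functions $\psi$ that do not depend on the resolution. They even obtain $\psi\equiv0$ for each, with certified CIFAR-10 accuracies of 87.9% and 87.1%.

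These certificates use different smoothing distributions, and so belong to different models. A deployed model may face both shifts. The two have only three effective parameters between them, and the theorem in [1] allows any smoothing distribution. One might therefore expect a joint certificate that is also independent of the resolution.

In this work, we show that this is impossible and find the optimal dependence on the resolution. Let $d(x,x')$ be the smallest total size of a sequence of hue and color shifts that turns $x$ into $x'$. Suppose the two images differ only in the saturations $s_i,s_i'$ of a set of red pixels. Under the conditions of Theorem 1, our main result,

$$\|x-x'\|_\infty\;\le\; d(x,x')\;\le\; 9\max_i|\ln s_i-\ln s_i'|.$$

Each edit applies one color map to the whole image. Even so, a sequence of them can move any number of pixels independently, and it pays only for the largest move. We apply this result in three ways.

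**(i) The optimal joint certificate (Section 5).** We give a family of binary tasks that are easy to solve robustly. For every smoothing distribution, the certified accuracy on one of them is at most $1/2+O(1/(\epsilon\sqrt n))$ for $\epsilon\le1$, even with the best base classifier. Gaussian noise on the pixels attains radius of order $n^{-1/2}$. It is therefore optimal up to a constant, although it ignores the structure of the transformations.

**(ii) A limit for all models (Section 6).** Consider any balanced ten-class dataset in which the picture is carried by the saturations of a red object, with distinct values in $[0.2,0.4]$. A model that has the hue certificate of [1], and also its color certificate at noise level 10, has accuracy below 17%. This holds at every resolution, whether or not the model uses smoothing.

**(iii) Images with arbitrary hues (Section 7).** If the smoothing is hue-invariant, no red object is needed. For almost every arrangement of hues, a constant advantage on our tasks forces the slope of the color certificate to be $\Omega(n^{1/6})$.

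## 2 Related Work

Smoothing over transformation parameters was developed by Fischer et al. [5] and Li et al. [6]. Korzh et al. [7] certify compositions of resolvable transformations, for which applying two members of a family gives another member. Hao et al. [8] treat non-resolvable transformations through a surrogate network. These works construct certificates. They do not bound what an arbitrary smoothing distribution could achieve. Attacks through HSV shifts, general color maps and compositions of edits have been studied empirically [9, 10, 11].

The curse of dimensionality for additive noise against $\ell_p$-attacks is due to Blum et al. [2], Kumar et al. [3] and Yang et al. [4]. Zheng et al. [12] derive related bounds for Rényi certificates from differential privacy, and Súkeník et al. [13] study input-dependent Gaussian noise. In all of these results the attacker is given one parameter per coordinate. Our contribution is to show that two transformations with three parameters in total, each certifiable without loss, already contain such an attacker. To pass from this fact to an accuracy bound, we use the fingerprinting method [14], written with an exchangeable pair in the manner of Stein [15].

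In control theory, it is known that a few flows can steer any finite set of distinct points to prescribed targets [16, 17, 18]. We borrow the classical idea of combining flows so that their unwanted effects cancel. Reachability alone does not give our lower bounds, which need a cost independent of the number of points. For a fixed family of Lipschitz vector fields, Grönwall's inequality rules out such a cost. Our construction works because the velocity of a pixel under a hue shift is discontinuous at red.

## 3 Preliminaries and Notations

We use the transformations of [1]. An image $x$ has $n$ pixels $(r_i,g_i,b_i)\in[0,1]^3$, and its largest entry is 1. The brightness of a pixel is its largest channel value, and its saturation is $1-\min/\max$.

- The **color shift** $\mathsf{CS}(x,\theta)$ multiplies the three channels by $2^{\theta_R},2^{\theta_G},2^{\theta_B}$ and divides the image by its new largest entry. Its size is $\|\theta\|_2$.
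- The **hue shift** $\mathsf{HS}(x,\phi)$ rotates the HSV hue of every pixel by $\phi$ radians. Its size is $|\phi|$.

An *edit* is a shift of either kind. Negating its parameter undoes it. The *hue length* and *color length* of a finite sequence of edits are the total sizes of its shifts of each kind. We define $d(x,x')$ as the infimum of the sum of these two lengths, over all sequences that take $x$ to $x'$.

A hue shift changes each entry by at most $3|\phi|/\pi$ and preserves saturations. A color shift multiplies each entry, and each ratio $\min/\max$, by a factor between $2^{-\sqrt2\|\theta\|_2}$ and $2^{\sqrt2\|\theta\|_2}$. These quantities stay in $[0,1]$, and $\sqrt2\ln2<1$. Hence, writing $s,s'$ for the vectors of saturations,

$$\|x-x'\|_\infty\le d(x,x')\qquad\text{and}\qquad\|s-s'\|_\infty\le d(x,x').\tag{1}$$

### 3.1 Joint Certificates

A smoothing distribution $\mathcal S$ is any Markov kernel from images to a measurable space. It may depend on its input arbitrarily. A *joint certificate* for $\mathcal S$ is a concave non-decreasing function $\psi$ such that

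$$\mathsf{TV}(\mathcal S(x),\mathcal S(x'))\le\psi(d(x,x'))\tag{2}$$

whenever $d(x,x')$ is finite. By Theorem 1 of [1], a smoothed model with clean accuracy $A$ then has *certified accuracy* $A-\psi(\epsilon)$ at Wasserstein radius $\epsilon$. Condition (2) is also necessary for this guarantee to hold for all base models and data distributions, as point masses show.

Our results also cover a smoothing distribution that is certified only against one edit at a time. We say that $\mathcal S$ has *slopes* $(L_H,L_C)$ if, for all $x,\phi,\theta$,

$$\mathsf{TV}(\mathcal S(x),\mathcal S(\mathsf{HS}(x,\phi)))\le L_H|\phi|,\qquad \mathsf{TV}(\mathcal S(x),\mathcal S(\mathsf{CS}(x,\theta)))\le L_C\|\theta\|_2 .$$

By the triangle inequality, $\psi(\epsilon)=\max(L_H,L_C)\,\epsilon$ is then a joint certificate. Every certificate used in [1] has finite slope. For example, Gaussian parameter noise gives $\operatorname{erf}(\epsilon/(2\sqrt2\sigma))\le\epsilon/(\sigma\sqrt{2\pi})$.

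## 4 Pixel-Wise Attacks from Global Edits

Call a pixel *red* if $r>g=b$. For a nonempty set $I$ of pixels, call an image *$I$-admissible* if

- the pixels in $I$ are red and have pairwise distinct saturations in $(0,1/2]$, and
- every other pixel has three distinct channel values.

Distinct saturations are needed because proportional pixels remain proportional under every edit.

**Theorem 1.** *Let $x$ and $x'$ be $I$-admissible images that differ only in the saturations of pixels in $I$. Put $\Delta=\max_{i\in I}|\ln s_i-\ln s_i'|$. Then a finite sequence of edits with hue length at most $4.2\Delta$ and color length at most $4.8\Delta$ takes $x$ exactly to $x'$. In particular, $d(x,x')\le9\Delta$.*

The proof is in Appendix A. For intuition, consider a pixel that is almost red. If green is its smallest channel, scaling green changes its saturation. If blue is smallest, it does not. This remains true however close the pixel is to red.

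We first nudge each pixel of $I$ to a side of our choice. The nudges can be so small that their total cost is negligible. We then repeat a short cycle of edits that raises the saturations on one side and lowers them on the other. All pixels move together, so the cost does not grow with their number. On the remaining pixels, the effect of the sequence depends on just three numbers, which we arrange to be zero.

## 5 The Optimal Joint Certificate

A *template* fixes the hue and a positive brightness for each pixel, with largest brightness 1. Given a template and a contrast $0<\rho\le1/5$, draw the saturations independently and uniformly from $[1/5,\,1/5+\rho]$.

In *task $i$*, we condition on $s_i$ lying in the lowest or highest third of this interval, and the label says which. By (1), a threshold on $s_i$ solves the task correctly under every sequence of edits of total size below $\rho/6$. Let $A_i(\mathcal S)$ be the supremum, over base classifiers, of the clean accuracy of the smoothed model on task $i$.

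**Theorem 2.** *Suppose that a set $I$ of $m$ pixels of the template has hue $0$, and that no other hue is a multiple of $60^\circ$. For every $\mathcal S$ with joint certificate $\psi$ and every $\epsilon>0$,*

$$\frac1m\sum_{i\in I}A_i(\mathcal S)\;\le\;\frac12+\frac{\psi(\epsilon)}2+\frac{23\rho/\epsilon+2}{\sqrt m}.$$

The proof is in Appendix B. The coefficient of $\psi(\epsilon)$ is sharp. A scheme that returns the image with probability $\beta$, and a blank otherwise, has $\psi\equiv\beta$ and accuracy $1/2+\beta/2$. At radii much larger than $\rho/\sqrt m$, no smoothing distribution is asymptotically better than this trivial one, whose certified accuracy is at most $1/2$.

The radius is sharp as well. Take all $n$ pixels red, with brightness 1. Adding Gaussian noise of standard deviation $\sigma=\rho/18$ to every entry gives accuracy above $0.998$ on every task. By (1), it has the joint certificate

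$$\psi(\epsilon)=\operatorname{erf}\!\left(\frac{\sqrt{3n}\,\epsilon}{2\sqrt2\,\sigma}\right).\tag{3}$$

It therefore certifies accuracy $0.99$ at radius $\Omega(\rho/\sqrt n)$.

We can also state the result in terms of noise magnitude. If $\mathcal S$ outputs RGB arrays, define its *distortion* as $\sup_x\mathbb E_{y\sim\mathcal S(x)}\frac1n\sum_i\|y_i-x_i\|_\infty$.

**Corollary 1.** *There are absolute constants $c>0$ and $n_0$ such that the following holds for $n\ge n_0$ and $0<\delta\le1/100$. Every joint certificate of a smoothing distribution with distortion at most $\delta$ satisfies*

$$\psi(\epsilon)\ge c\min\{1,\epsilon\sqrt n/\delta\}\qquad\text{for all }\epsilon>0.$$

*In particular, $\max(L_H,L_C)\ge c\sqrt n/\delta$. With the same distortion, one can achieve $\psi(\epsilon)\le\min\{1,2\epsilon\sqrt n/\delta\}$ jointly, and $\psi(\epsilon)\le\epsilon/\delta$ for either transformation alone.*

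*Proof.* Use the all-red template with brightness 1 and $\rho=20\delta$. Then $s_i=1-g_i$. A threshold on the smoothed green value errs only if that value moves by at least $\rho/6$. Each task conditions on an event of probability $2/3$, so by Markov's inequality the average error is at most $\frac32\cdot\frac{6\delta}{\rho}=0.45$.

Theorem 2 now gives $\psi(\epsilon)\ge0.1-(920\delta/\epsilon+4)/\sqrt n$. For large $n$ and a suitable absolute constant $C$, this is at least $0.05$ at $\epsilon=C\delta/\sqrt n$. Concavity and monotonicity give the lower bound for all $\epsilon$.

For the upper bounds, use Gaussian noise with $\sigma=\delta/2$, either on the entries as in (3) or on the parameters as in [1]. In both cases the distortion is at most $\sqrt3\sigma\le\delta$, using (1) in the second case. ∎

## 6 A Limit for All Models

Theorem 2 concerns a smoothing distribution that must serve many tasks. The next bound holds even for a model designed for one dataset. Any randomized classifier is a kernel from images to labels, so the definition of slopes applies to it.

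**Corollary 2.** *Consider a data distribution of $I$-admissible images that differ only in their saturations on $I$, all of which lie in $[1/5,2/5]$. Let $\pi_{\max}$ be the probability of the most common label. Every classifier with slopes $(L_H,L_C)$ has accuracy at most*

$$\pi_{\max}+1.5L_H+1.7L_C.$$

*Proof.* Fix an image $x_0$ of the same form whose saturations on $I$ are distinct and very close to $\sqrt2/5$. Theorem 1 joins every data image to $x_0$ with $\Delta\le0.35$. The classifier's output distributions at the two images thus differ in total variation by at most $1.47L_H+1.68L_C$. Predicting from $x_0$ alone has accuracy at most $\pi_{\max}$. ∎

The hue certificate in [1] has $L_H=0$. The color noise $\sigma=10$ reported for its Figure 2 gives $L_C<0.04$. A single model with both guarantees has accuracy below 17% on every balanced ten-class dataset of this form.

## 7 Images with Arbitrary Hues

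The examples so far contain many pixels of exactly the same hue. Suppose instead that we keep the lossless hue certificate of [1] and ask for the best color certificate compatible with it. A polynomial loss then occurs for almost every template.

**Theorem 3.** *Let the hues of the template be pairwise distinct modulo $60^\circ$, and let $\rho=1/5$. If $\mathcal S$ has slopes $(0,L)$ with $L\ge1$, then*

$$\frac1n\sum_{i=1}^nA_i(\mathcal S)\le\frac12+56\left(\frac{L}{n^{1/6}}\right)^{3/5}.$$

The proof, in Appendix C, divides the pixels into blocks of nearby hues. It uses Theorem 1 to move a block onto a single hue at small cost, and then applies Theorem 2. In the other direction, releasing only the saturations, with Gaussian noise, gives high accuracy and slopes $(0,O(\sqrt n))$ by (1).

## 8 Conclusion

Hue shifts and color shifts can each be certified at a radius independent of the resolution. Together they contain a pixel-wise attack, and the optimal radius for general-purpose smoothing falls to order $n^{-1/2}$. The number of parameters in a family of transformations therefore does not determine how hard it is to certify.

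Our results use real-valued images and the HSV hue, as in [1]. They do not apply if hue rotation is replaced by a linear map of RGB space. Our sequences have small total size but may contain many edits. For this reason, we cover every joint certificate and all separate certificates of finite slope, but not separate certificates with infinite slope at zero. For templates with well-spread hues, the optimal exponent in Section 7 lies between $1/6$ and $1/2$, and we leave its value open.

## Appendix A: Proof of Theorem 1

**Statement.** *Two $I$-admissible images that differ only in their saturations on $I$ are joined by a sequence of hue length at most $4.2\Delta$ and color length at most $4.8\Delta$, where $\Delta=\max_{i\in I}|\ln s_i-\ln s_i'|$.*

### A.1 Tilted hue shifts

Hue shifts commute with multiplying an image by a positive constant. We may therefore omit the normalization in color shifts and apply it once at the end.

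Let $\mathsf G_a$ multiply the green channel by $a>0$. This is the color shift with $\theta=\frac13(-1,2,-1)\log_2a$, so its size is

$$\sqrt{2/3}\,|\log_2a|\le1.18\,|\ln a|.$$

In the appendices we measure hue in units of $60^\circ$. Let $\mathsf H_t$ be the hue shift by $t$ units, which has size $\pi|t|/3$. By the definition of HSV, as long as the order of a pixel's channels does not change, $\mathsf H_t$ adds $\pm t(\max-\min)$ to the middle channel and fixes the other two. The sign depends only on the order. It is $+$ for $r\ge g\ge b$ and $-$ for $r\ge b\ge g$.

Define the *tilted shift* $\mathsf H_{a,t}=\mathsf G_a^{-1}\mathsf H_t\mathsf G_a$. For a pixel near red, write $p=g/r$ and $q=b/r$. While $ap<1$ and $q<1$, a tilted shift fixes $r$ and acts by

$$\begin{aligned}p&\mapsto p+(t/a)(1-q)&&\text{on the green side, }ap>q,\\ q&\mapsto q-t(1-ap)&&\text{on the blue side, }ap<q.\end{aligned}\tag{4}$$

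Each formula is linear in $t$. It is therefore valid whenever its initial and final points both satisfy the stated inequalities.

The *moments* of a sequence $\mathsf H_{a_1,t_1},\mathsf H_{a_2,t_2},\dots$ are

$$\Big(\sum_kt_k/a_k,\ \ \sum_kt_k,\ \ \sum_kt_ka_k\Big).$$

**Lemma 1.** *For every pixel $z_0$ with three distinct channel values, there is $\eta>0$ with the following property. Suppose that $|a_k-1|\le\eta$ for all $k$, that the moments of every initial segment are at most $\eta$ in absolute value, and that the moments of the whole sequence vanish. Then the sequence fixes every pixel within distance $\eta$ of $z_0$.*

*Proof.* Let the pixel have channel values $z_1>z_2>z_3$. Let $\lambda_j$ be $a$ for the green channel and 1 for the other two. As long as the order is preserved, $\mathsf H_{a,t}$ fixes $z_1,z_3$ and adds

$$\pm\left(t\frac{\lambda_1}{\lambda_2}z_1-t\frac{\lambda_3}{\lambda_2}z_3\right)$$

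to $z_2$. Each ratio is $1/a$, $1$ or $a$. After any initial segment, the total change in $z_2$ is thus a fixed linear combination of that segment's moments, and is $O(\eta)$. During a tilted shift, $z_2$ moves linearly between two such values. For small $\eta$, induction shows that the order is always preserved, including after scaling by $\mathsf G_{a_k}$. The final change is zero. ∎

### A.2 Small corrections

**Lemma 2.** *Let $x$ be $I$-admissible. Let $x^\nu\to x$ be images that differ from $x$ only in the green and blue values of pixels in $I$. Then $d(x,x^\nu)\to0$.*

*Proof.* We first treat one pixel. Let $y$ be an image in which pixel $i$ has $r>g=b>0$ and every other pixel has three distinct channel values. Suppose that $y^\nu$ and $\tilde y^\nu$ both converge to $y$, and differ from each other only in the green and blue values of pixel $i$. We claim that $d(y^\nu,\tilde y^\nu)\to0$.

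Let $(p,q)$ and $(\tilde p,\tilde q)$ be the coordinates of pixel $i$ in these two images, and put

$$M=\left(\frac{\tilde p-p}{1-q},\ \tilde q-q,\ 0\right).$$

Fix distinct numbers $a_1,a_2,a_3>1>a_4,a_5,a_6$ close to 1. Since Vandermonde matrices are invertible, we can choose $t_1,t_2,t_3$ with moments $M$ and $t_4,t_5,t_6$ with moments $-M$. All six $t_k$ tend to zero as $\nu\to\infty$.

For large $\nu$, pixel $i$ is on the green side during the first three tilted shifts and on the blue side during the last three. By (4), the first three change $p$ to $\tilde p$, and the last three change $q$ to $\tilde q$. Lemma 1 shows that every other pixel is restored. Hence

$$\limsup_\nu d(y^\nu,\tilde y^\nu)\le2.36\sum_{k=1}^6|\ln a_k|.$$

The $a_k$ can be arbitrarily close to 1, which proves the claim.

For general $I$, fix $a>1$ close to 1. In $\mathsf G_ax$, pixel $i\in I$ has hue $h_i=(a-1)(1-s_i)/s_i$. These hues are small and distinct. Put $\Phi_i=\mathsf H_{-h_i}\mathsf G_a$. In $\Phi_ix$, pixel $i$ is red and every other pixel has three distinct channel values.

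Change $x$ into $x^\nu$ one pixel at a time. To change pixel $i$, apply $\Phi_i$, use the claim with $y=\Phi_ix$, and apply $\Phi_i^{-1}$. The claim applies because $\Phi_i$ is continuous, acts pixel by pixel, and fixes the red value of pixel $i$. Thus $\limsup_\nu d(x,x^\nu)$ is at most twice the sum of the lengths of the $\Phi_i$. This sum tends to zero as $a\to1$. ∎

### A.3 Moving all pixels at once

**Lemma 3.** *For every $s_0>0$ there is $\tau_0>0$ with the following property. Let $x,x'$ be as in Theorem 1, with all saturations on $I$ in $[s_0,1/2]$. Suppose that $\ln s_i'-\ln s_i=\xi_i\tau$ for all $i\in I$, where $\xi_i\in\{-1,1\}$ and $0<\tau\le\tau_0$. Then $x$ and $x'$ are joined by a sequence of hue length at most $4.19\tau$ and color length at most $4.77\tau$.*

*Proof.* Let $N$ be a large integer, $t=\tau/N$ and $\alpha=1.01$. We take $\tau_0\le1$. Constants in $O(\cdot)$ depend only on $s_0$.

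Describe a pixel of $I$ by $s=1-q$ and its *offset* $\kappa=(p-q)/(ts)$. Suppose that $s\in[s_0/2,\,0.5001]$ and $|\kappa|\le3$. For $a=e^{\beta t}$ with $|\beta|\le2$, the side of the pixel is given by the sign of

$$\frac{ap-q}{ts}=\kappa+\beta\,\frac{1-s}{s}+O(t).\tag{5}$$

Also $1-ap=s+O(t)$, so red remains the largest channel. For $|c|\le2$, the formulas (4) for $\mathsf H_{a,ct}$ have the following effects:

- On either side, $\kappa$ increases by $c+O(t)$.
- On the blue side, $\ln s$ increases by $ct+O(t^2)$.
- On the green side, $s$ is unchanged.

*Step 1: choosing sides.* Change the green value of each pixel $i\in I$ so that its offset is $-1.005\,\xi_i$. By Lemma 2, this can be done with total length $o(1)$ as $N\to\infty$.

*Step 2: the cycle.* Apply the following three tilted shifts in order, and repeat this $N$ times:

$$\mathsf H_{e^{-\alpha t},\,-t},\qquad \mathsf H_{1,\,2t},\qquad \mathsf H_{e^{\alpha t},\,-t}.$$

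We show by induction that after $j\le N$ cycles, pixel $i$ satisfies

$$|\kappa+1.005\,\xi_i|\le Cjt,\qquad|\ln s-\ln s_i-j\xi_it|\le Cjt^2,\tag{6}$$

where $C$ depends only on $s_0$. Choose $\tau_0$ so that $C\tau_0\le0.001$.

Suppose (6) holds at the start of a cycle, and let $\kappa_0$ be the offset at that time. Then $1.004\le|\kappa_0|\le1.006$, and $\kappa_0$ has sign $-\xi_i$. For large $N$, the value $s$ stays in $[s_0/2,\,0.5001]$ throughout the cycle, so $\alpha(1-s)/s>1.009$. Up to errors $O(t)$, the cycle proceeds as follows.

1. The first shift takes the offset from $\kappa_0$ to $\kappa_0-1$. Expression (5) is negative at both ends, so the pixel is on the blue side.
2. The second takes it from $\kappa_0-1$ to $\kappa_0+1$. Both numbers have sign $-\xi_i$. The pixel is on the blue side if $\xi_i=1$ and on the green side if $\xi_i=-1$.
3. The third takes it from $\kappa_0+1$ to $\kappa_0$. Expression (5) is positive at both ends, so the pixel is on the green side.

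Over the cycle, $\kappa$ changes by $O(t)$, and $\ln s$ changes by

$$-t+2t\,\mathbf 1\{\xi_i=1\}+O(t^2)=\xi_it+O(t^2).$$

This proves (6). After $N$ cycles, each pixel of $I$ is within $O(t)$ of its value in $x'$, and its red value is unchanged.

*Step 3: restoring the other pixels.* The $N$ cycles have moments $-2\tau(\cosh(\alpha t)-1)\cdot(1,0,1)$. Append

$$\mathsf H_{e^{-\sqrt t},\,t'},\quad\mathsf H_{1,\,-2t'},\quad\mathsf H_{e^{\sqrt t},\,t'},\qquad\text{where }\ t'=\tau\,\frac{\cosh(\alpha t)-1}{\cosh\sqrt t-1}=O(t).$$

The moments of Steps 2 and 3 together now vanish. Every initial segment has moments $O(t)$, and every tilt is $1+O(\sqrt t)$. By Lemma 1, all pixels outside $I$ are restored exactly when $N$ is large. The appended shifts have total length $O(\sqrt t)$. They move the pixels of $I$ by $O(t)$ and fix their red values.

*Step 4: the final correction.* The resulting image converges to $x'$ as $N\to\infty$, and differs from it only in green and blue values on $I$. Lemma 2, applied at $x'$, completes the sequence with length $o(1)$.

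Step 2 has hue length $4\pi\tau/3<4.19\tau$ and color length at most $4\cdot1.01\cdot1.18\,\tau<4.77\tau$. The other steps have length $o(1)$, so a sufficiently large $N$ proves the lemma. ∎

### A.4 Completing the proof

Assume $\Delta>0$, and write $\ell_i=\ln s_i$ and $\ell_i'=\ln s_i'$. Define turning times and paths by

$$u_i=\frac{\Delta+\ell_i-\ell_i'}2,\qquad \ell_i(u)=\ell_i+\max\{-u,\ u-2u_i\}\quad(0\le u\le\Delta).$$

The path $\ell_i(u)$ goes from $\ell_i$ to $\ell_i'$. It has slope $-1$ before $u_i$ and slope $+1$ afterwards, and it stays in $[\ell_i-\Delta,\ \ln\frac12]$. Increasing $u_i$ preserves the starting point and this range.

Two paths $i\ne j$ can meet at time $u$ only if

$$\ell_i-2u_i=\ell_j-2u_j,\qquad\text{or}\qquad\ell_i-\ell_j=2(u-u_j),$$

or if the second equation holds with $i$ and $j$ exchanged. Increase the turning times by small generic amounts. The first equation then fails, so paths meet only finitely often. The second also fails at $u=\Delta$ and at every turning time $u=u_k$. Indeed, for $k=j$ it contradicts $\ell_i\ne\ell_j$, and in the other cases it defines a proper hyperplane in the space of turning times.

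We can therefore divide $[0,\Delta]$ into intervals of length at most $\tau_0$ so that every path is linear on each interval and the paths are distinct at all endpoints. Here $\tau_0$ is given by Lemma 3 for $s_0=e^{-\Delta}\min_{i\in I}s_i$. Applying Lemma 3 on each interval uses hue length at most $4.19\Delta$ and color length at most $4.77\Delta$.

The final image tends to $x'$ as the changes to the turning times tend to zero. By Lemma 2, we can reach $x'$ with additional length at most $0.01\Delta$. ∎

## Appendix B: Proof of Theorem 2

**Statement.** *If the set $I$ of red pixels of the template has size $m$, and no other hue is a multiple of $60^\circ$, then the average of $A_i(\mathcal S)$ over $I$ is at most $\frac12+\frac12\psi(\epsilon)+(23\rho/\epsilon+2)/\sqrt m$.*

*Proof.* Let $K=3\lceil15\rho/\epsilon\rceil$. Divide the saturation interval into $K$ equal cells, numbered in increasing order. Draw $x$ from the unconditioned distribution, and let $j_i$ be the cell containing $s_i$.

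Independently for each $i\in I$, let $j_i'=j_i\pm1$ with equal probabilities, staying at $j_i$ if the move would leave $\{1,\dots,K\}$. Form $x'$ by adding $\rho(j_i'-j_i)/K$ to $s_i$. The transition matrix is symmetric, so $(x,x')$ and $(x',x)$ have the same law. Both images are almost surely $I$-admissible. Since all saturations are at least $1/5$, Theorem 1 gives

$$d(x,x')\le45\rho/K\le\epsilon.\tag{7}$$

Let $\chi(l)$ equal $-1$, $0$ and $1$ on the lowest, middle and highest thirds of the cells. Put $c_l=-\sum_{l'\le l}\chi(l')$, so that $c_0=c_K=0$ and $0\le c_l\le K/3$. Define $U$ by $U(1)=0$ and $U(l+1)-U(l)=2c_l$. Then, including at the two boundary cells,

$$\mathbb E[U(j_i)-U(j_i')\mid x]=c_{j_i-1}-c_{j_i}=\chi(j_i),\qquad|U(j_i)-U(j_i')|\le2K/3.\tag{8}$$

Fix base classifiers $f_i$ with values in $[-1,1]$, where the value is the expected predicted label. Given $(x,x')$, draw $Y\sim\mathcal S(x)$ and $Y'\sim\mathcal S(x')$. Define

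$$B=\frac1m\sum_{i\in I}f_i(Y)\chi(j_i),\qquad F(j,j',y)=\frac1m\sum_{i\in I}f_i(y)\big(U(j_i)-U(j_i')\big).$$

Since $\mathbb P(\chi(j_i)\ne0)=2/3$, the average accuracy of these classifiers on their tasks is $\frac12+\frac34\mathbb EB$.

Let $\bar F$ be $F$ clipped to $[-2/3,2/3]$. It changes sign when $j$ and $j'$ are exchanged. Exchangeability gives $\mathbb E\bar F(j,j',Y')=-\mathbb E\bar F(j,j',Y)$. By (2) and (7), these two expectations differ by at most $\frac43\psi(\epsilon)$. Therefore

$$\mathbb E\bar F(j,j',Y)\le\tfrac23\psi(\epsilon).\tag{9}$$

Conditionally on $(x,Y)$, the $j_i'$ are independent. By (8), $F(j,j',Y)$ has conditional mean $B$ and conditional variance at most $(2K/3)^2/m$. Also, $|B|\le\frac1m\sum_{i\in I}|\chi(j_i)|$, and this last average has mean $2/3$ and variance $2/(9m)$. Clipping is 1-Lipschitz, so

$$\mathbb E|\bar F(j,j',Y)-B|\le\mathbb E|F(j,j',Y)-B|+\mathbb E\big(|B|-\tfrac23\big)_+\le\frac{2(K+1)}{3\sqrt m}.$$

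Together with (9), this bounds the average accuracy by

$$\frac12+\frac{\psi(\epsilon)}2+\frac{K+1}{2\sqrt m}.$$

Finally, $(K+1)/2\le23\rho/\epsilon+2$. Taking the supremum over the $f_i$ proves the theorem. ∎

## Appendix C: Proof of Theorem 3

**Statement.** *If the template hues are pairwise distinct modulo $60^\circ$, $\rho=1/5$, and $\mathcal S$ has slopes $(0,L)$ with $L\ge1$, then the average of $A_i(\mathcal S)$ over all pixels is at most $\frac12+56L^{3/5}n^{-1/10}$.*

We first show that pixels with nearby hues can be aligned cheaply.

**Lemma 4.** *In such a template, let $I$ be a set of $m\ge2$ pixels with hues in $[0,\gamma]$, where $m\gamma\le1/25$. Draw $x$ from the template, and let $\hat x$ be obtained by setting the hues on $I$ to zero. Almost surely, $x$ and $\hat x$ are joined by a sequence of color length at most $9\sqrt{m\gamma}$.*

*Proof.* We use the following consequence of Theorem 1. Suppose that no pixel is gray and that the hue of pixel $i$ differs from all other hues modulo 1, in our units. Then its saturation can be changed from $s$ to $s'$, for $s,s'\in(0,1/2]$, with color length at most $4.8|\ln(s'/s)|$ and no other change to the image. To do so, rotate pixel $i$ to red, apply Theorem 1 to $\{i\}$, and rotate back.

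Put $t=\sqrt{m\gamma}\le1/5$ and $a=1+t$. A pixel with hue $h\in[0,\gamma]$ and saturation $s\in[1/5,1/2]$ has $q=1-s$ and $p=q+hs$. Since $\gamma\le1/25$, we have $ap<1$. So $\mathsf G_a$ preserves its brightness and saturation, and changes its hue to

$$ah+t(1/s-1).\tag{10}$$

Let $h_i$ be the hue of pixel $i\in I$, and define $\tilde s_i$ by $1/\tilde s_i=1/s_i-ah_i/t$. We have $1/s_i\ge2.5$ and $ah_i/t\le1.2t/m\le0.24$. Hence

$$s_i\le\tilde s_i<\tfrac12,\qquad\ln(\tilde s_i/s_i)\le\tilde s_i\,ah_i/t\le0.6\,t/m.$$

Now perform four steps.

1. Change the saturations on $I$ from $s_i$ to $\tilde s_i$, one at a time.
2. Apply $\mathsf G_a$. By (10), pixel $i$ now has hue $t(1/s_i-1)$.
3. Change the saturations on $I$ back to $s_i$, one at a time. By (10), the image is now $\mathsf G_a\hat x$.
4. Apply $\mathsf G_a^{-1}$.

Step 1 is allowed by the assumption on the template. For Step 3, note that $\mathsf G_a$ can turn a pixel gray only if its saturation is $1-1/a\le1/6$, which does not occur. The hues $t(1/s_i-1)$ have continuous distributions and are independent of each other and of the pixels outside $I$. Almost surely, each therefore differs modulo 1 from every other hue.

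The total color length is at most $2\cdot1.18\,t+2m\cdot4.8\cdot0.6\,t/m<9t$. ∎

*Proof of Theorem 3.* We may assume $n\ge2$ and $L\le n^{1/6}$, since the bound is otherwise trivial. Let $m=\lceil(n/L)^{2/5}\rceil\ge2$. Sort the hues in $[0,6)$ and divide the pixels into consecutive blocks of size $m$, leaving fewer than $m$ over. If $\gamma_I$ is the width of the range of hues in block $I$, then $\sum_I\gamma_I\le6$.

We claim that every block satisfies

$$\frac1m\sum_{i\in I}A_i(\mathcal S)\le\frac12+9L\sqrt{m\gamma_I}+8L^{1/2}m^{-1/4}.\tag{11}$$

This is trivial if $m\gamma_I>1/25$. Otherwise, rotate the template so that the first hue of the block is zero. This changes no accuracy, because $L_H=0$. No hue outside $I$ is now a multiple of $60^\circ$.

By Lemma 4, $\mathsf{TV}(\mathcal S(x),\mathcal S(\hat x))\le9L\sqrt{m\gamma_I}$ almost surely. The two images have the same saturations, and hence the same labels. Each $A_i(\mathcal S)$ therefore exceeds the corresponding accuracy for the aligned template by at most $9L\sqrt{m\gamma_I}$. Applying Theorem 2 to the aligned template, with $\psi(\epsilon)=L\epsilon$ and $\epsilon=L^{-1/2}m^{-1/4}$, proves (11).

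By Cauchy–Schwarz, $\sum_I\sqrt{\gamma_I}\le\sqrt{6n/m}$. Summing (11) over the blocks and adding the leftover pixels gives

$$\frac1n\sum_{i=1}^nA_i(\mathcal S)-\frac12\le\frac{9\sqrt6\,Lm}{\sqrt n}+\frac mn+\frac{8L^{1/2}}{m^{1/4}}\le\frac{24Lm}{\sqrt n}+\frac{8L^{1/2}}{m^{1/4}}.$$

Since $(n/L)^{2/5}\le m\le2(n/L)^{2/5}$, the right side is at most $56L^{3/5}n^{-1/10}$. ∎
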